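\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Rnp}{\mathbb{R}^{n \times p}}
\newcommand{\Snp}{\mathcal{S}_{n,p}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\zz}{^{\top}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\env}{\mathrm{env}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\title{\LARGE \bf
A Short Complexity Proof for Smoothing Gradient Tracking
over the Stiefel Manifold with Non-smooth Regularizers}
\author{Claude}
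\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
THANOS is a decentralized algorithm of Wang and Liu for non-smooth optimization over the Stiefel manifold. Its $\cO(\epsilon^{-4})$ iteration bound was deduced from the convergence theory of an approximate augmented Lagrangian method. We give a self-contained proof made of one induction and one descent inequality. The induction keeps the consensus and feasibility errors at the order of the stepsize, uniformly in the smoothing parameter. The smoothed objective itself then measures progress, and no merit function is needed. The proof covers the original parameters, and also allows a constant penalty parameter and stepsizes of order $\epsilon^2$. Some widening of the parameter range is necessary: an example shows that no choice in the original range attains $\cO(\epsilon^{-4})$.
\end{abstract}

\section{INTRODUCTION}

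Let $d$ agents occupy the nodes of a communication network, and let agent $i \in [d] := \{1, \dotsc, d\}$ know only its own functions $f_i, g_i : \Rnp \to \bR$. By exchanging messages with their neighbors, the agents are to solve
\begin{equation}\label{eq:problem}
	\min_{X \in \Snp} \ \sum_{i=1}^d \big(f_i(X) + g_i(X)\big),
\end{equation}
where $\Snp := \{X \in \Rnp \mid X\zz X = I_p\}$ is the Stiefel manifold. Sparse principal component analysis is a typical instance. The functions are subject to the following requirements.

\begin{assumption}\label{asp:objective}
	There are $\delta \in (0,1]$, $L_f \geq 0$ and $L_g > 0$ such that, for each $i \in [d]$,
	\begin{enumerate}
		\item $f_i$ is differentiable and $\nabla f_i$ is $L_f$-Lipschitz on the compact set $\cU := \{X \mid \norm{X\zz X - I_p}_{\mathrm F} \leq \delta\}$;
		\item $g_i$ is convex and $L_g$-Lipschitz.
	\end{enumerate}
\end{assumption}

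Wang and Liu \cite{THANOS} introduced the algorithm THANOS for \eqref{eq:problem}. Their main result \cite[Theorem 5]{THANOS} is that it reaches an $\epsilon$-stationary point within $\cO(\epsilon^{-4})$ iterations. The purpose of this paper is to prove this bound by an elementary argument.

In \cite{THANOS}, the first item is worded as Lipschitz continuity ``over $\Snp$''. We read this as referring to a neighborhood of $\Snp$, however thin, because THANOS evaluates gradients at infeasible points. The proof in \cite{THANOS} needs this reading too. It invokes \cite{DESTINY}, where the gradients are assumed locally Lipschitz on all of $\Rnp$.

\subsection{Related Works}

The only earlier analysis of THANOS that we know is the one in \cite{THANOS}, which delegates the main work to the convergence theorem for DESTINY \cite{DESTINY}. That theorem rests on an approximate augmented Lagrangian and on estimates for the coupled consensus and tracking errors. Its arXiv version imposes twelve upper bounds on the stepsize.

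Later infeasible decentralized methods for smooth problems use tools of similar weight. DRFGT \cite{DRFGT} is analyzed through a Fletcher-type merit function and a linear system for the two network errors. RF-EXTRA \cite{RFEXTRA} combines the merit function of \cite{DESTINY} with a contraction in an adapted norm. PLADOS \cite{PLADOS} has no tracker, and its analysis expands the polar projection. Both \cite{DRFGT} and \cite{PLADOS} assume $C^2$ objectives, a property that Moreau envelopes generally lack. For \eqref{eq:problem} itself, a different algorithm of proximal gradient type attains $\cO(\epsilon^{-2})$ \cite{ProxGT}.

We borrow two ideas. The first is that bounded directions yield a consensus error of the order of the stepsize, which is classical for decentralized (sub)gradient descent \cite{NO,YLY}. The second comes from the landing method \cite{AP}: a tangential step disturbs $X\zz X - I_p$ only to second order, while the penalty step contracts it. In the centralized setting, \cite{ODCGM} and \cite{Cui} also use the norm of this residual to pay for the effect of normal steps on the objective.

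The closest precedent for our induction is Proposition 3.2 in the arXiv version of \cite{DESTINY}. It bounds the residual of the average iterate by the constant $1/6$. We obtain $\cO(\eta/\beta)$, where $\eta$ is the stepsize and $\beta$ is the penalty parameter. This sharper bound makes the remaining machinery unnecessary.

\subsection{Contributions}

We prove that THANOS reaches an $\epsilon$-stationary point, at all agents simultaneously, within $\cO(\eta^{-1}\epsilon^{-2})$ iterations. The stepsize may be of order $\epsilon^2$, which gives $\cO(\epsilon^{-4})$, and $\beta$ may be independent of $\epsilon$. The proof uses neither a merit function nor a Lipschitz estimate for the tracked directions. It quotes only textbook facts about Moreau envelopes and Lipschitz gradients.

The statement in \cite{THANOS} needs one correction. Its proof also arrives at a bound of order $\eta^{-1}\epsilon^{-2}$, and then equates this with $\cO(\epsilon^{-4})$. However, its parameter condition forces $\eta = \cO(\epsilon^4)$, so that bound is at least of order $\epsilon^{-6}$. Theorem \ref{thm:main} recovers $\cO(\eta^{-1}\epsilon^{-2})$ as $\epsilon \to 0$ for all parameters admitted in \cite{THANOS}, and obtains $\cO(\epsilon^{-4})$ for the same algorithm by admitting longer steps. Section \ref{sec:example} shows that $\cO(\epsilon^{-4})$ is false in the original range.

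\subsection{Notations}

We write $\ip{\cdot,\cdot}$ and $\norm{\cdot}$ for the Frobenius inner product and norm, and $\norm{\cdot}_2$ for the spectral norm. We set $\sym(B) := (B + B\zz)/2$ and
\begin{align*}
	Q(X) &:= X\zz X - I_p, \\
	\proj_X(G) &:= G - X \sym(X\zz G).
\end{align*}
A bar denotes the average over the agents. The notation $A = \cO(s)$ means $\norm{A} \leq Cs$, where $C$ depends only on the \emph{data}: the dimensions, the functions $f_i$, the constants in Assumption \ref{asp:objective}, and the mixing matrix. In particular, $C$ does not depend on the iteration, on $\epsilon$, or on the algorithmic parameters.

\section{PRELIMINARIES}

This section fixes the notion of stationarity and the network model, both taken from \cite{THANOS}.

\subsection{Stationarity Condition}

\begin{definition}\label{def:stationary}
	A matrix $Z \in \Rnp$ is a first-order $\epsilon$-stationary point of \eqref{eq:problem} if $\norm{Q(Z)} \leq \epsilon$ and there are $Y_i \in \Rnp$ and $V_i \in \partial g_i(Y_i)$, $i \in [d]$, with $\norm{Z - Y_i} \leq \epsilon$ and
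	\begin{equation*}
		\Big\| \proj_Z \Big( \sum_{i=1}^d \big(\nabla f_i(Z) + V_i\big) \Big) \Big\| \leq \epsilon .
	\end{equation*}
\end{definition}

All the geometry we need is contained in three identities. For any $X, G, V \in \Rnp$, with $S := \sym(X\zz G)$,
\begin{gather}
	Q(X + V) = Q(X) + 2\,\sym(X\zz V) + V\zz V, \label{eq:expand} \\
	\sym\big(X\zz \proj_X(G)\big) = -\sym\big(Q(X) S\big), \label{eq:tangent} \\
	\ip{G, V} = \ip{\proj_X(G), V} + \ip{S, \sym(X\zz V)}. \label{eq:split}
\end{gather}
They follow by multiplying out, using $X\zz X = I_p + Q(X)$ and $S = S\zz$.

\subsection{Mixing Matrix}

\begin{assumption}\label{asp:network}
	The matrix $W \in \bR^{d \times d}$ is symmetric and doubly stochastic, and its off-diagonal entries vanish outside the edges of the network. With $J$ the $d \times d$ matrix whose entries all equal $1/d$, it satisfies $\lambda := \norm{W - J}_2 < 1$.
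\end{assumption}

\section{SMOOTHING TECHNIQUE}

We now recall how THANOS is built and write it in a form suited to the proof.

\subsection{Moreau Envelope}

For a convex function $g : \Rnp \to \bR$ and $\sigma > 0$, let
\begin{equation*}
	\env_{\sigma,g}(X) := \min_{Y} \Big\{ g(Y) + \frac{1}{2\sigma}\norm{Y - X}^2 \Big\},
\end{equation*}
and let $\prox_{\sigma,g}(X)$ be the unique minimizer.

\begin{proposition}[\cite{Moreau,Beck}]\label{prop:moreau}
	The function $\env_{\sigma,g}$ is differentiable with a $(1/\sigma)$-Lipschitz gradient. For $Y = \prox_{\sigma,g}(X)$,
	\begin{equation*}
		\nabla \env_{\sigma,g}(X) = (X - Y)/\sigma \in \partial g(Y).
	\end{equation*}
	In particular, $\norm{\nabla \env_{\sigma,g}(X)} \leq L_g$ if $g$ is $L_g$-Lipschitz.
\end{proposition}

\subsection{Smoothed Problem}

Put $h_i := f_i + \env_{\sigma,g_i}$, $G_i := \nabla h_i$, and
\begin{equation*}
	h := \frac{1}{d}\sum_{i=1}^d h_i, \qquad P(X) := \proj_X(\nabla h(X)).
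\end{equation*}
On $\cU$, each $G_i$ is Lipschitz with constant $L := L_f + 1/\sigma$. Since $\cU$ is compact and the envelopes are $L_g$-Lipschitz, we also have two bounds that are free of $\sigma$:
\begin{equation}\label{eq:bounded}
	G_i = \cO(1) \text{ on } \cU, \qquad \max_{\cU} h - \min_{\cU} h = \cO(1).
\end{equation}

The next lemma leads from $h$ back to \eqref{eq:problem}. The choice of $Y_i$ in its proof is the one made in \cite[Lemma 3]{THANOS}.

\begin{lemma}\label{le:transfer}
	There is $\kappa > 0$, depending only on the data, with the following property. If $\sigma \leq \epsilon/(2L_g)$ and $X, Z \in \cU$ satisfy
	\begin{equation*}
		\norm{P(X)} \leq \frac{\epsilon}{2d}, \quad \norm{Z - X} \leq \kappa\epsilon, \quad \norm{Q(Z)} \leq \epsilon,
	\end{equation*}
	then $Z$ is a first-order $\epsilon$-stationary point of \eqref{eq:problem}.
\end{lemma}

\begin{proof}
	Take $Y_i := \prox_{\sigma,g_i}(X)$ and $V_i := (X - Y_i)/\sigma$. Then $V_i \in \partial g_i(Y_i)$, $\norm{V_i} \leq L_g$, and $\norm{Z - Y_i} \leq \kappa\epsilon + \epsilon/2$. The map $Z \mapsto \proj_Z(\sum_i (\nabla f_i(Z) + V_i))$ is $\cO(1)$-Lipschitz on $\cU$ and equals $dP(X)$ at $X$. Its norm at $Z$ is therefore at most $\epsilon/2 + \cO(\kappa\epsilon)$. Both bounds are at most $\epsilon$ for small $\kappa$.
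\end{proof}

\subsection{Algorithm Description}

Given a penalty parameter $\beta > 0$, agent $i$ uses the direction
\begin{equation}\label{eq:H}
	\begin{aligned}
		H_i(X) := {} & \proj_X(G_i(X)) + \beta X Q(X) \\
		& - \tfrac{1}{2} G_i(X) Q(X).
	\end{aligned}
\end{equation}
This is the direction of \cite{THANOS}, since $(3I_p - X\zz X)/2 = I_p - Q(X)/2$. Write $H_i^{(k)} := H_i(X_i^{(k)})$ and $G_i^{(k)} := G_i(X_i^{(k)})$. THANOS starts from a common point $X_i^{(0)} = X_{\mathrm{initial}} \in \Snp$, with $D_i^{(0)} = H_i^{(0)}$, and iterates
\begin{align}
	X_i^{(k+1)} &= \sum_{j=1}^d W(i,j) \big(X_j^{(k)} - \eta D_j^{(k)}\big), \label{eq:X} \\
	D_i^{(k+1)} &= \sum_{j=1}^d W(i,j) D_j^{(k)} + H_i^{(k+1)} - H_i^{(k)}. \label{eq:D}
\end{align}
Averaging \eqref{eq:D} and then \eqref{eq:X} gives
\begin{equation}\label{eq:average}
	\bar D^{(k)} = \bar H^{(k)}, \qquad \bar X^{(k+1)} = \bar X^{(k)} - \eta \bar H^{(k)}.
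\end{equation}

Set $T_i^{(k)} := D_i^{(k)} - H_i^{(k)}$ and $E_i^{(k)} := X_i^{(k)} - \bar X^{(k)}$. Both families vanish at $k = 0$ and always have average zero. Let bold letters denote the $d$-tuples of local matrices, on which $d \times d$ matrices act through the agent index. Then \eqref{eq:X}--\eqref{eq:average} yield
\begin{equation}\label{eq:network}
	\begin{aligned}
		\mathbf T^{(k+1)} &= (W - J)\mathbf T^{(k)} + (W - I_d)\mathbf H^{(k)}, \\
		\mathbf E^{(k+1)} &= (W - J)\big(\mathbf E^{(k)} - \eta \mathbf T^{(k)} - \eta \mathbf H^{(k)}\big).
	\end{aligned}
\end{equation}

\section{CONVERGENCE ANALYSIS}

Assumptions \ref{asp:objective} and \ref{asp:network} are in force throughout this section. The parameters are restricted as follows.

\begin{condition}\label{cond:parameter}
	For a tolerance $\epsilon \in (0,1]$,
	\begin{equation*}
		0 < \sigma \leq \frac{\epsilon}{2L_g}, \quad \beta \geq \beta_0, \quad 0 < \eta \leq c \min\Big\{\frac{1}{\beta}, \sigma\epsilon\Big\}.
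	\end{equation*}
\end{condition}

Here $\beta_0 \geq 1/\delta$ is a large constant and $c \in (0, 1/2]$ is a small one. They depend only on the data and are fixed in the two proofs below. The $\cO$-constants used to choose them are valid for all $\beta_0 \geq 1/\delta$ and $c \leq 1/2$, so the choice is not circular. Note that $\beta \geq 1$ and $\eta \leq \eta\beta \leq c$.

\begin{proposition}\label{prop:tube}
	Under Condition \ref{cond:parameter}, for all $i \in [d]$ and $k \geq 0$,
	\begin{gather}
		\beta \norm{Q(X_i^{(k)})} \leq 1, \label{eq:invariant} \\
		E_i^{(k)} = \cO(\eta), \qquad \beta Q(\bar X^{(k)}) = \cO(\eta), \label{eq:errors} \\
		\bar H^{(k)} = \proj_{\bar X^{(k)}}(\bar G^{(k)}) + \cO(\eta), \label{eq:direction} \\
		\sym\big((\bar X^{(k)})\zz \bar H^{(k)}\big) = \cO(\eta). \label{eq:normal}
	\end{gather}
\end{proposition}

\begin{proof}
	We prove \eqref{eq:invariant} by induction and obtain the other bounds along the way. It is trivial at iteration $0$. Suppose it holds at all iterations $t \leq k$. For these $t$ we have $X_i^{(t)} \in \cU$, so $X_i^{(t)}$, $G_i^{(t)}$ and $H_i^{(t)}$ are $\cO(1)$ by \eqref{eq:bounded} and \eqref{eq:H}.

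	\emph{Consensus.} Both recursions in \eqref{eq:network} start at zero and contract by the factor $\lambda < 1$. Summing a geometric series, the first gives $\mathbf T^{(t)} = \cO(1)$ for $t \leq k$. In the same way, the second then gives $\mathbf E^{(t)} = \cO(\eta)$ for $t \leq k+1$.

	\emph{Average direction.} Fix $t \leq k$ and omit the superscript. Put $\Delta := Q(\bar X)$, $\Delta_i := Q(X_i)$ and $q_t := \norm{\Delta}$. Apply \eqref{eq:expand} to $X_i = \bar X + E_i$. The linear terms cancel on averaging, because $\sum_i E_i = 0$. Hence
	\begin{equation*}
		\Delta_i = \Delta + \cO(\eta), \qquad \frac{1}{d}\sum_{i=1}^d \Delta_i = \Delta + \cO(\eta^2).
	\end{equation*}
	As $\beta\norm{\Delta_i} \leq 1$, we have $\beta\Delta = \cO(1)$ and $\beta E_i \Delta_i = \cO(\eta)$. Treating the three terms of \eqref{eq:H} in turn, we find
	\begin{equation*}
		H_i(X_i) = \proj_{\bar X}(G_i(X_i)) + \beta \bar X \Delta_i + \cO(q_t + \eta).
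	\end{equation*}
	The gradient is still evaluated at $X_i$, so no factor $1/\sigma$ has appeared. Averaging and using $\beta\eta^2 \leq \eta$ gives
	\begin{equation}\label{eq:Hbar}
		\bar H = \proj_{\bar X}(\bar G) + \beta \bar X \Delta + \cO(q_t + \eta).
	\end{equation}
	Multiply by $\bar X\zz$ and take the symmetric part. The first term contributes $\cO(q_t)$ by \eqref{eq:tangent}. The second contributes $\beta\Delta + \beta\Delta^2 = \beta\Delta + \cO(q_t)$. Thus
	\begin{equation}\label{eq:XH}
		\sym(\bar X\zz \bar H) = \beta\Delta + \cO(q_t + \eta).
	\end{equation}

	\emph{Feasibility.} By \eqref{eq:expand}, \eqref{eq:average} and \eqref{eq:XH},
	\begin{equation*}
		Q(\bar X^{(t+1)}) = (1 - 2\eta\beta)\Delta + \cO(\eta q_t + \eta^2).
	\end{equation*}
	Let $C_1$ be the constant in this $\cO$-term, and set $\beta_0 := \max\{C_1, 1/\delta\}$. Since $2\eta\beta \leq 1$ and $\beta \geq C_1$,
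	\begin{equation*}
		q_{t+1} \leq (1 - \eta\beta) q_t + C_1\eta^2, \qquad t \leq k.
	\end{equation*}
	Together with $q_0 = 0$, this gives $\beta q_t \leq C_1\eta$ for all $t \leq k+1$. One more use of \eqref{eq:expand} yields
	\begin{equation*}
		\beta\norm{Q(X_i^{(k+1)})} \leq \beta q_{k+1} + \cO(\beta\eta) = \cO(c).
	\end{equation*}
	The constant here does not depend on $k$, so a small $c$ makes the right-hand side at most $1$. This closes the induction and proves \eqref{eq:errors}. Substituting $\beta q_t = \cO(\eta)$ into \eqref{eq:Hbar} and \eqref{eq:XH} gives \eqref{eq:direction} and \eqref{eq:normal}.
\end{proof}

\begin{theorem}\label{thm:main}
	Under Condition \ref{cond:parameter}, there is an iteration $k = \cO(\eta^{-1}\epsilon^{-2})$ at which $\bar X^{(k)}$ and all the local iterates $X_i^{(k)}$ are first-order $\epsilon$-stationary points of \eqref{eq:problem}. In particular, the following statements hold.
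	\begin{enumerate}
		\item With $\sigma = \epsilon/(2L_g)$, $\beta = \beta_0$ and $\eta = c\min\{1/\beta_0, \sigma\epsilon\}$, THANOS needs at most $\cO(\epsilon^{-4})$ iterations.
		\item For $\epsilon$ below a threshold depending only on the data, the bound $\cO(\eta^{-1}\epsilon^{-2})$ holds for every choice of $\sigma$, $\beta$ and $\eta$ admitted in \cite[Theorem 5]{THANOS}.
	\end{enumerate}
\end{theorem}

\begin{proof}
	Fix $k$, omit the superscript, and write $P := P(\bar X)$. By \eqref{eq:expand}, \eqref{eq:errors} and $\bar H = \cO(1)$, we have $Q = \cO(\eta)$ on the segment from $\bar X$ to $\bar X - \eta\bar H$. Also $\sigma \leq 1/(2L_g)$, so $L = \cO(1/\sigma)$ and $\eta L = \cO(c)$. For small $c$, the segment therefore lies in $\cU$ and $\eta L \leq 1$.

	By \eqref{eq:errors}, $\bar G = \nabla h(\bar X) + \cO(L\eta)$, and so \eqref{eq:direction} gives
	\begin{equation*}
		\bar H - P = \cO(\eta/\sigma).
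	\end{equation*}
	By \eqref{eq:split}, \eqref{eq:bounded} and \eqref{eq:normal},
	\begin{equation*}
		\ip{\nabla h(\bar X), \bar H} = \ip{P, \bar H} + \cO(\eta).
	\end{equation*}
	The descent inequality for an $L$-Lipschitz gradient now reads
	\begin{align*}
		& h(\bar X - \eta\bar H) - h(\bar X) \\
		& \quad \leq -\eta\ip{P, \bar H} + \frac{\eta}{2}\norm{\bar H}^2 + \cO(\eta^2) \\
		& \quad = -\frac{\eta}{2}\norm{P}^2 + \frac{\eta}{2}\norm{\bar H - P}^2 + \cO(\eta^2) \\
		& \quad = -\frac{\eta}{2}\norm{P}^2 + \cO(c\,\eta\,\epsilon^2).
	\end{align*}
	The last step uses $\eta/\sigma \leq c\epsilon$ and $\eta \leq c\epsilon^2/(2L_g)$. Sum over $k < K$ and apply \eqref{eq:bounded}. For a constant $C_2$ depending only on the data,
	\begin{equation*}
		\min_{0 \leq k < K} \norm{P(\bar X^{(k)})}^2 \leq C_2\Big(\frac{1}{\eta K} + c\,\epsilon^2\Big).
	\end{equation*}
	Take $c \leq 1/(8d^2C_2)$ and $K = \lceil 8d^2C_2/(\eta\epsilon^2) \rceil$. Then some $k < K$ has $\norm{P(\bar X^{(k)})} \leq \epsilon/(2d)$.

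	Let $Z$ be $\bar X^{(k)}$ or any $X_i^{(k)}$; all these points lie in $\cU$. By \eqref{eq:errors} and \eqref{eq:expand}, both $Z - \bar X^{(k)}$ and $Q(Z)$ are $\cO(\eta) = \cO(c\epsilon)$. For small $c$, Lemma \ref{le:transfer} shows that $Z$ is $\epsilon$-stationary. This fixes $c$ and proves the main assertion.

	The parameters in the first statement satisfy $1/\eta \leq (\beta_0 + 2L_g\epsilon^{-2})/c$, so $K = \cO(\epsilon^{-4})$.

	For the second statement, the requirements in \cite{THANOS} include $\sigma \leq \epsilon/(2L_g)$, $\beta > 22(L_f + 1/\sigma)^2$, and
	\begin{equation*}
		\eta < \frac{d(1 - \lambda^2)}{48\,(L_r + (7dp + 6d)\beta)^2}
	\end{equation*}
	for a certain $L_r > 0$. They imply
	\begin{equation}\label{eq:original}
		\beta > \sigma^{-2}, \qquad \eta < \beta^{-2} < \sigma^4.
	\end{equation}
	Hence $1/\beta$, $\eta\beta$ and $\eta/(\sigma\epsilon)$ are all $\cO(\epsilon^2)$, and Condition \ref{cond:parameter} holds once $\epsilon$ is small.
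\end{proof}

\section{AN EXAMPLE}\label{sec:example}

This section is not needed for Theorem \ref{thm:main}. It shows that the parameter range of \cite{THANOS} must be widened in any proof of the $\cO(\epsilon^{-4})$ bound.

\subsection{Test Problem}

Take $n = 2$, $p = 1$ and any network satisfying Assumption \ref{asp:network}. Write $X = (u,v)\zz$, and let
\begin{equation*}
	f_i(X) = g_i(X) = -u/2, \qquad X_{\mathrm{initial}} = (0,1)\zz .
\end{equation*}
Here $L_g = 1/2$ and $G_i \equiv (-1,0)\zz$, so that $\proj_X(G_i) = (u^2 - 1, uv)\zz$.

\subsection{Lower Bound}

\begin{proposition}\label{prop:lower}
	Let $\epsilon$ be sufficiently small, and let $\sigma$, $\beta$ and $\eta$ be any parameters admitted in \cite[Theorem 5]{THANOS}. If the $k$-th iterate of THANOS on this problem is $\epsilon$-stationary, then
	\begin{equation*}
		k \geq \frac{1}{12\,\epsilon^{4}} \log\frac{1}{2\epsilon}.
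	\end{equation*}
\end{proposition}

\begin{proof}
	The agents are identical, so they share one iterate $X^{(k)} = (u_k,v_k)\zz$. By \eqref{eq:H} and \eqref{eq:average},
	\begin{equation*}
		v_{k+1} = \big(1 - \eta u_k - \eta\beta Q(X^{(k)})\big) v_k.
	\end{equation*}
	As shown after \eqref{eq:original}, Condition \ref{cond:parameter} holds. Thus \eqref{eq:invariant} gives $\beta|Q(X^{(k)})| \leq 1$ and $|u_k| \leq 2$. Moreover, $\eta < \sigma^4 \leq \epsilon^4 \leq 1/6$. It follows that $v_k \geq (1 - 3\eta)^k \geq e^{-6\eta k}$.

	At an $\epsilon$-stationary point, Definition \ref{def:stationary} forces $|u^2 - 1| \leq \epsilon$ and $|u^2 + v^2 - 1| \leq \epsilon$, whence $v^2 \leq 2\epsilon$. Therefore $12\eta k \geq \log(1/(2\epsilon))$, and $\eta < \epsilon^4$ gives the claim.
\end{proof}

\section{CONCLUSIONS}

Bounded gradients alone keep the iterates of THANOS within $\cO(\eta)$ of each other and of the Stiefel manifold. For stepsizes of order $\epsilon^2$, these errors are small enough for the ordinary descent inequality to give the $\cO(\epsilon^{-4})$ complexity. We have not tracked how the constants depend on the data. The argument also does not address exact convergence for a fixed smoothed problem, which the analysis in \cite{DESTINY} is designed for and which the complexity theorem does not require.

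\end{document}
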